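# Learning Syntax from Truth

Claude

*Autonomous unpublished manuscript*

### The true sentences of a typical model determine their grammar

A learner who hears all the strings of a language cannot tell apart grammars which assign them different structures. We show that this changes when speakers tell the truth. Interpret the rules of a grammar as operations on a finite set, and let the learner hear, in arbitrary order, just those sentences which come out true. It is given no meanings, no trees, and no bound on the size of the grammar or of the model. The main result is that, for every $\delta>0$, a single computable learner recovers the categories, rules and derivation trees of every unambiguous branching multiple context-free grammar, in all but a fraction $\delta$ of its models of each sufficiently large size. The proof rests on a rigidity theorem which is independent of the formalism used to turn trees into strings.

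**Keywords** Inductive inference, Strong generative capacity, Compositionality, Random algebras

## Introduction

Berwick et al. (2011) object that algorithms which learn sets of strings do not explain how children find the right structures. Case, Heinz and Kobele (2014) reply that a structure is right when it supports the observable facts, such as meaning and prosody. They show by artificial examples that combining sources of information can create or destroy learnability. They anticipate that sources plausibly available to children will suffice to recover the structures of mildly context-sensitive grammars, although they doubt that complete meanings are among these sources.

Existing results do not establish this. Sakakibara (1992) and Mäkinen (1992) give the learner derivational structure as input. Clark (2013) and Kuriyama (2026b) converge to a canonical grammar for the string language, which need not be the speaker's. Clark and Fijalkow (2020) and Clark (2021) recover the speaker's grammar, but from independent random samples and under anchoring conditions. Kuriyama (2026a) learns multiple context-free languages that are substitutable relative to a finite compositional observation, and proves that identification fails if the observation is unknown and of unbounded size. Annotated strings make very large classes identifiable (Peng et al. 2026; Charikar et al. 2026b), and even one bit per string is enough (Charikar et al. 2026a). That bit, however, is designed for the learner, and what is identified is a set of strings.

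Here we use a source which requires no annotation at all. Each rule of the grammar denotes an operation on a finite set, some values count as true, and the learner hears the true sentences. This is a version of the predicament of Davidson's (1973) radical interpreter. The grammar and the order of presentation are adversarial, and only the model is assumed to be typical. We prove that the true sentences determine the derivation trees and their pronunciations (theorem 11), and that a computable learner finds them in the limit (theorem 12). In particular it learns which *false* sentences are grammatical, although it never hears one. The grammars must be unambiguous and satisfy a branching condition, and the learner may fail on a small fraction of models. None of these three provisos can simply be dropped (theorem 13).

Several ideas come from earlier work. That compositionality constrains syntactic structure is argued by Kracht (2007). Recognizing synonyms by substitution, given the syntax, is studied by Hodges (2001). Learning typical finite automata from short signatures of their states goes back to Trakhtenbrot and Barzdin (1973) and Freund et al. (1997). Our counting of collisions adapts the method of Broder and Shamir (1987), and lemma 8 is an argument about generalizations of terms in the manner of Plotkin (1970). The new problem is that the syntax itself is unknown, so the learner does not know what may be substituted for what.

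## 1 Mathematical Preliminaries

We fix a finite alphabet $\Sigma$ and write $[d]=\{0,\dots,d-1\}$. Logarithms are binary. *Almost all* means all but finitely many.

A *tectogrammar* has finitely many categories, among them $S$, and finitely many rules $r:A_1\times\dots\times A_k\to A$. Here $k\ge0$ is the *rank* of $r$, the $A_i$ are its *arguments*, and $A$ is its *result*. We write $T_A$ for the set of well-typed trees of category $A$, and $|t|$ for the number of nodes of $t$. The members of $T_S$ are *sentences*. We assume that every category occurs in some sentence.

A *term* is a tree in which a single variable $x$, of some fixed category, may occur at leaves. A *pattern* $c:A\to B$ is a term of category $B$ in which $x$ has category $A$ and occurs at least once. It is *linear* if $x$ occurs exactly once. We write $c[u]$ for the *instance* obtained by substituting $u$ for $x$, and $c\circ e$ for $c[e]$ when $e$ is a pattern. The map $u\mapsto c[u]$ is injective.

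A *list* for $A$ is a nonempty finite tuple of patterns $A\to S$. Maps and substitutions apply to tuples componentwise, and the size of a tuple is the sum of the sizes of its components. A list $c$ is *reduced* if $c=c'\circ e$ implies $e=x$. We will use the following fact.

**(P1)** If $e,e'$ are terms, $w$ is a tree larger than both, and $e[w]=e'[w]$, then $e=e'$.

Indeed, at a topmost difference one term would have $x$ and the other a subterm $g\ne x$ with $g[w]=w$. But $g[w]$ is too small if $g$ lacks $x$, and too large otherwise.

A *replacement* $q\to p$ consists of a tree $p$ and a different term $q$ of the same category, where $q$ is either a pattern or a tree with $|q|\ge|p|$. A step rewrites one occurrence of $q$ to $p$, with $x$ treated as a constant. Rewriting terminates: depending on the replacement, every step lowers the number of variables, the size, or the number of occurrences of $q$. Distinct occurrences of $q$ are disjoint, so steps commute and *normal forms* are unique. Trees congruent modulo $q=p$ therefore have the same normal form. A step can create a new occurrence of $q$ only if $q$ contains $p$, which gives a second fact.

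**(P2)** If $s$ is the normal form of $z$ under $q\to p$, and $p$ is not a subterm of $q$, then $z$ results from $s$ by changing some occurrences of $p$ to $q$.

Following Gold (1967), a *text* for $K\subseteq\Sigma^*$ is an infinite sequence of strings and pauses in which exactly the members of $K$ appear. A *learner* maps finite sequences to hypotheses. It *converges* to a hypothesis on a text if it returns that hypothesis on almost all initial segments.

## 2 Grammars and Their Models

### 2.1 Definitions

A *grammar* $G$ is a tectogrammar together with a yield map $y_G:T_S\to\Sigma^*$, whose image is $L(G)$. We call $G$ *admissible* if it has the following three properties.

1. It is *unambiguous*: $y_G$ is injective.
2. It is *branching*: every category is the result of some rule of rank at least two, and an argument of some rule of rank at least two.
3. It is *balanced*: each of $|t|$ and $|y_G(t)|$ is bounded by a polynomial in the other.

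A coordination rule such as $A\to\textit{both}\ A\ \textit{and}\ A$ meets both branching requirements for $A$. Other rules may have any rank. Finite word classes must be compiled into the rules that use them. The yield map need not be compositional, and it may encode several sources at once, such as words together with prosody.

In a *multiple context-free grammar* (MCFG; Seki et al. 1991), trees yield tuples of strings. The dimension of the tuple depends on the category, and is one for $S$. Each rule concatenates fixed strings and the components of its arguments, using each component exactly once. Context-free grammars are the case where all dimensions are one. We place no bound on dimension or rank.

An *isomorphism* of tectogrammars consists of a bijection of categories preserving $S$, a bijection of rules, and a permutation of the arguments of each rule, all respecting types. It induces a bijection $\varphi$ on trees. We write $G\cong H$ if some isomorphism satisfies $y_H(\varphi(t))=y_G(t)$ for all sentences $t$. The two grammars then have the same categories, rules and derivations, and pronounce corresponding sentences alike. We write $G\cong^*H$ if the equation holds for almost all sentences.

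A *model* $M$ of size $d$ assigns an operation $[d]^k\to[d]$ to each rule of rank $k$, and specifies a set $P\subseteq[d]$ of true values. Each tree $t$ receives a value $M(t)$ compositionally. The learner hears

$$K(G,M)=\{y_G(t): t\in T_S,\ M(t)\in P\}.$$

We write $\mu_{G,d}$ for the distribution of this language when $M$ is uniform among models of size $d$. If $G\cong H$ then $\mu_{G,d}=\mu_{H,d}$, so identification up to $\cong$ is the most that can be asked.

**Lemma 1.** *In a branching tectogrammar, each $T_A$ contains $2^h$ trees of size between $h$ and $O(h)$, for every $h\ge1$.*

*Proof.* Fix for each category a rule of rank at least two with that result, and a filler tree. Let all fillers have height at most $a$. A word in $\{1,2\}^j$ determines a tree of size $O(j)$ as follows. Start at $A$, apply the fixed rules, continue in the first or second argument as the word directs, and put fillers everywhere else. Words differing before their last $a+1$ letters give different trees, since one tree has a filler where the other has something taller. This gives $2^{j-a-1}$ trees. Only $2^{O(h)}$ trees have size below $h$, so some $j=O(h)$ suffices. □

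For each category $A$ of a branching tectogrammar, fix a rule $r$ of rank at least two with argument $A$, and a linear pattern $f$ from the result of $r$ to $S$. The *frames* for $A$ are the linear patterns

$$f_j=f\circ r(\dots,x,\dots,w_j,\dots).$$

Here $w_1,w_2,\dots$ enumerates, in order of size, the trees that can fill one other argument place, and any remaining arguments are fixed. By lemma 1, $|f_j|=O(\log 2j)$. Two different frames differ in a sister of $x$, so they share no subpattern other than $x$. In particular they form a reduced list.

**Lemma 2.** *Every unambiguous branching MCFG is admissible. For two such grammars, $G\cong^*H$ implies $G\cong H$.*

*Proof.* Clearly $|y_G(t)|=O(|t|)$. By unambiguity, distinct trees of one category yield distinct tuples. Each subtree of a sentence $t$ yields a tuple of substrings of $y_G(t)$, so the height of $t$ is polynomial in $|y_G(t)|$. At each depth, at most $|y_G(t)|$ subtrees yield any letter. Only finitely many trees yield no letter. Hence $|t|$ is polynomial in $|y_G(t)|$.

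Now let $G\cong^*H$, and identify their trees by the isomorphism. Take a linear pattern $f:S\to S$ larger than every sentence on which the yields differ. There are fixed strings $\alpha,\gamma,\alpha',\gamma'$ such that for all sentences $t$,

$$\alpha\,y_G(t)\,\gamma=y_G(f[t])=y_H(f[t])=\alpha'\,y_H(t)\,\gamma'.$$

Suppose $\alpha\ne\alpha'$, say $\alpha'=\alpha\rho$ with $\rho$ nonempty. Then almost every $w\in L(G)$ is a prefix of $\rho w$, and hence of $\rho\rho\rho\cdots$. There is only one such string of each length, whereas lemma 1 supplies $2^h$ strings of length $O(h)$. So $\alpha=\alpha'$. It follows that $\gamma=\gamma'$, and then that $y_G=y_H$. □

### 2.2 Intuition

Consider two admissible grammars for balanced brackets:

$$S\to\varepsilon\mid aSbS \qquad\text{and}\qquad S\to\varepsilon\mid SaSb.$$

They generate the same strings. With matching rule probabilities, they even give each string the same probability. Yet they group the strings differently, and they are not related by $\cong$.

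In a finite model, some distinct expressions $u,v$ must be synonymous. Under the first grammar, $awbu$ and $awbv$ then agree in truth value for every balanced $w$. Under the second, it is $uawb$ and $vawb$ which must agree. Accidents of meaning thus propagate along the derivation, and leave a record of it in the true sentences. The work lies in showing that no other grammar, however it arranges its words, typically leaves the same record.

### 2.3 Relations to Interpreted Learning

In the terms of Case et al. (2014), there are two sources here, `yield` and `truth`. The model is part of what must be learned, as the rule names are in their treatment of Szilard languages. The example shows that `yield` alone does not determine the structure, and `truth` alone offers just two possible observations.

A text for $\langle\texttt{yield},\texttt{truth}\rangle$ becomes a text for $K(G,M)$ when the false sentences are replaced by pauses. Our positive results therefore apply to the paired source as well. Their conclusion is stronger than interpreted identification. Once $H\cong G$, every other compositional interpretation of $G$ transfers to $H$ rule by rule.

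### 2.4 Random Models

Write $t\sim t'$ if $t$ and $t'$ have the same category and value. A tree $r(t_1,\dots,t_k)$ *consults* the cell $(M(t_1),\dots,M(t_k))$ of the table of $r$. Let $X$ be a finite set of trees closed under subtrees, and evaluate its members in order of size. A tree is a *collision* if it consults a new cell but is equivalent to an earlier tree. The number of collisions is thus the number of cells consulted minus the number of $\sim$-classes in $X$.

**Lemma 3.** *In a uniform model of size $d$, the probability of at least $j$ collisions in $X$ is at most $(|X|^2/d)^j$. If there is no collision, $\sim$ is equality on $X$. If the only collision is $q$, equivalent to the earlier tree $p$, then equivalent members of $X$ have the same normal form under $q\to p$.*

*Proof.* A new cell has a uniform value, independent of the past. So each tree is a collision with conditional probability at most $|X|/d$. There are at most $|X|^j$ choices of $j$ trees, which gives the bound.

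For the last claim we show, by induction along the evaluation, that equivalent trees are congruent modulo $q=p$. Let $t$ be equivalent to an earlier tree. If its cell is new, then $t=q$, which is congruent to $p$. Otherwise some earlier $t'$ has the same root rule and equivalent children, and $t$ is congruent to $t'$ by the hypothesis for the children. In both cases the hypothesis for $p$ or $t'$ completes the step. Without a collision, the same induction gives equality. □

From now on $n$ is a large integer, the *scale*, and $\ell=\lceil\log n\rceil$. Models at scale $n$ have any size $d$ with $n^{3/4}\le d\le n$, and all estimates are uniform in $d$. *With high probability* means with probability $1-o(1)$.

For each category $A$ of a branching grammar, fix a rule $r$ of rank at least two with result $A$. Let $W_1,W_2$ consist of the first $\nu=\lceil n^{0.6}\rceil$ trees of size at least $\ell$, in order of size, of its first and second argument categories. Fix any other arguments, and put

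$$V_A=\{r(v_1,v_2,\dots):v_1\in W_1,\ v_2\in W_2\}.$$

By lemma 1, these $\nu^2$ trees have size between $\ell$ and $O(\ell)$.

**Lemma 4.** *Let $V'\subseteq V_A$ be a fixed set with $|V'|\ge n^{-0.1}|V_A|$. With probability $1-O(n^{-0.02})$, every element of $[d]$ is the value of a member of $V'$.*

*Proof.* Evaluate all proper subtrees of members of $V_A$. This consults $O(\nu\ell)$ cells. Call a member of $W_i$ *repeated* if it is equivalent to another member of $W_i$. By lemma 3, the expected number of repeated trees is $O(\nu^2\ell^2/d)=O(n^{0.45}\ell^2)$. By Markov's inequality there are at most $n^{0.48}$, except with probability $O(n^{-0.02})$.

In that case, discard the $O(n^{1.08})$ members of $V'$ whose first or second argument is repeated. The others consult distinct cells, all but $O(\nu\ell)$ of them new. This leaves at least $n^{1.1}/2$ independent uniform values. They miss some element of $[d]$ with probability at most $n\exp(-n^{0.1}/2)$. □

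## 3 The Rigidity of Tectostructure

A *test* at scale $n$ is a property $E$ of languages $K$ which depends only on the strings of length at most $n$. Put

$$\mathrm{err}_n(G,H)=\min_E\ \max_{n^{3/4}\le d\le n}\ \max\{\mu_{G,d}(\text{not }E),\ \mu_{H,d}(E)\}.$$

This quantity is symmetric in $G$ and $H$. Until theorem 11, we assume that $G$ and $H$ are admissible and that, for some $\eta>0$, we have $\mathrm{err}_n(G,H)>\eta$ at infinitely many scales. We call these scales *critical*. Everything proved under this assumption also holds with $G$ and $H$ exchanged.

If $L(G)\setminus L(H)$ contains $j$ strings, the test that one of them lies in $K$ has error $2^{-j}+o(1)$, by lemma 3. So $L(G)$ and $L(H)$ differ finitely. The map

$$\beta=y_H^{-1}\circ y_G$$

is therefore a bijection between cofinite sets of sentences. By balance, $|\beta t|$ is bounded by a polynomial in $|t|$. We will show that $\beta$ almost everywhere agrees with an isomorphism.

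### 3.1 From Truth to Substitution

An *item* is a pair $(c,u)$, where $c$ is a list of $G$ for a category $A$, $u\in T_A$, and the components of $c[u]$ lie in the domain of $\beta$. These components are the *anchors* of the item. At scale $n$ we use the following terms.

- The item is *small* if $|c[u]|\le(\log\ell)^2$. In that case $|\beta c[u]|=\ell^{o(1)}$.
- A tree $v\in V_A$ *fits* the item if $\beta c[u]$ is the normal form of $\beta c[v]$ under a single replacement $q\to p$, where $q$ is a tree of size at least $\sqrt\ell$.
- The item *fails* if at least a fraction $n^{-0.1}$ of $V_A$ does not fit it.

**Lemma 5.** *There is a constant $J$ such that, at every sufficiently large critical scale, no $J$ small failing items have pairwise disjoint sets of anchors.*

*Proof.* Choose $J$ with $2^{-J/2}<\eta$, and suppose that there are $J$ such items. We construct a test with error at most $2^{-J/2}+o(1)$, uniformly in the items. This is impossible at a large critical scale.

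Let $Y$ be the set of their anchors. Let $Z$ consist of the components of all $c[v]$, where $(c,u)$ is one of the items and $v$ ranges over the corresponding $V_A$. Then $|Y\times Z|\le n^{1.2+o(1)}$, and for large $n$ the set $Z$ lies in the domain of $\beta$.

Take $m=\ell^2$ frames for $S$, of size $O(\log\ell)$ and larger than every sentence outside the domain of $\beta$. Renumber them $f_1,\dots,f_m$. The trees $f_j[t]$ are distinct for distinct pairs $(j,t)$. For $t\in Y\cup Z$, these trees, their $\beta$-images and their yields have size $\ell^{O(1)}$.

Say that two sentences of $G$ *agree* if their yields are both in $K$ or both outside it. Let $\mathrm{agr}(t,t')$ be the number of $j\le m$ for which $f_j[t]$ and $f_j[t']$ agree. The test is the conjunction of two conditions.

- **(E1)** Each of the items $(c,u)$ has a non-fitting $v\in V_A$ with $\mathrm{agr}(c_i[u],c_i[v])=m$ for every component $c_i$.
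- **(E2)** Whenever $(t,t')\in Y\times Z$ and $\mathrm{agr}(t,t')\ge0.9m$, the sentences $t$ and $t'$ agree.

*Models of $G$.* By lemma 4, with high probability each item has a non-fitting $v$ with $v\sim u$. This gives (E1).

By lemma 3, with high probability the trees $w_j$ in the frames are pairwise inequivalent. Also with high probability, for every $(t,t')\in Y\times Z$ the subtrees of the $2m$ trees $f_j[t],f_j[t']$ have at most one collision, since each pair violates this with probability at most $\ell^{O(1)}n^{-1.5}$. Fix operations with both properties, leaving $P$ random.

Suppose $t\not\sim t'$. At the parent of $x$, the $2m$ trees consult $2m$ distinct cells. As there is at most one collision, any $h$ distinct cells among those consulted give at least $h-1$ classes. Distinct values in turn consult distinct cells at the next node up. The path to the root has bounded length, so the $2m$ sentences have $2m-O(1)$ distinct values. All but $O(1)$ of the $m$ agreements are then independent fair coin flips, and $\mathrm{agr}(t,t')\ge0.9m$ has probability $2^{-\Omega(m)}$. By a union bound, with high probability $\mathrm{agr}(t,t')\ge0.9m$ implies $t\sim t'$ throughout $Y\times Z$. This gives (E2).

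*Models of $H$.* By lemma 3, with high probability the operations satisfy the following.

- **(i)** There is no collision among the subtrees of the $\beta t$ and $\beta f_j[t]$, for $t\in Y$ and $j\le m$, together with all trees of size below $\sqrt\ell$. These are $n^{o(1)}$ trees in all.
- **(ii)** For each of the items and each $v\in V_A$, the subtrees of $\beta c[u]$ and $\beta c[v]$ have at most one collision.

Fix such operations, leaving $P$ random.

If $\beta c_i[u]\sim\beta c_i[v]$ for all $i$, then $v$ fits $(c,u)$. Indeed $u\ne v$, so (ii) and lemma 3 give a replacement $q\to p$, with $q\sim p$, under which the two tuples have the same normal form. By (i), $|q|\ge\sqrt\ell$. The tuple $\beta c[u]$ is too small to contain $q$, so it is that normal form.

Next we need an observation about $P$. If $a_1,\dots,a_h$ are distinct values and $b_i\ne a_i$, then $P$ separates none of the pairs $a_i,b_i$ with probability at most $2^{-h/2}$. This is because the graph formed by these pairs has a spanning forest with at least $h/2$ edges.

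Write $t\approx t'$ if $\beta f_j[t]\sim\beta f_j[t']$ for at least $0.9m$ indices $j$. This relation does not depend on $P$. If $(t,t')\in Y\times Z$ and $t\not\approx t'$, then by (i) and the observation, $\mathrm{agr}(t,t')=m$ has probability at most $2^{-m/20}$. So with high probability, $\mathrm{agr}(t,t')=m$ implies $t\approx t'$ throughout $Y\times Z$. Outside an event of probability $o(1)$, (E1) therefore implies:

$(*)$ Each of the items has an anchor $t$ such that $t\approx t'$ and $\beta t\not\sim\beta t'$ for some $t'\in Z$.

Condition $(*)$ concerns only the operations. If it is false, the test passes with probability $o(1)$. If it is true, fix one witnessing pair for each item before drawing $P$. The $J$ anchors are distinct, so by (i) their $\beta$-images have distinct values. Each pair has $\mathrm{agr}(t,t')\ge0.9m$ whatever $P$ is. Thus (E2) requires $P$ to separate none of the $J$ pairs of values, which has probability at most $2^{-J/2}$. □

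### 3.2 From Substitution to Patterns

The replacements in lemma 5 depend on $u$ and $v$, and may be applied in a nested fashion. We now extract from them a list which depends only on $c$.

**Lemma 6.** *Let $C$ be a list and $w$ a tree. Let $s\ne C[w]$ be the normal form of $C[w]$ under a replacement of trees $q\to p$. Put $\sigma=|C|(|s|+1)$ and suppose $|q|>\sigma^2$. Then either $s$ is an instance of $C$, or $s$ is the normal form of $C$ under $e\to p$, for a pattern $e\ne x$ which occurs in every component of $C$.*

*Proof.* The last step leaves a copy of $p$, so $|p|\le|s|$. Let $\bar w$ be the normal form of $w$. If $C[\bar w]$ is normal, it equals $s$. Otherwise $|C|\,|\bar w|\ge|q|$, and so $|\bar w|>\sigma$.

Consider the tuples $D$ obtainable from $C$ by repeatedly changing a subterm containing $x$ to $p$. Each change removes a variable, so $|D|\le\sigma$. An occurrence of $q$ in $D[\bar w]$ cannot lie within a copy of $\bar w$. It is therefore $e[\bar w]$ for a subterm $e\ne x$ of $D$, and $e$ contains $x$ because $|q|>\sigma$. By (P1), $e$ is the same for all occurrences and all $D$.

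Rewriting $C[\bar w]$ by $q\to p$ thus mirrors rewriting $C$ by $e\to p$. Hence $s=D[\bar w]$, where $D$ is the normal form of $C$. Since $|s|<|\bar w|$, no variable remains in $D$, and $s=D$. Every component of $C$ has lost its variables, so every component contains $e$. □

**Lemma 7.** *For every list $c$ of $G$ for $A$, there is a list $C$ of $H$ such that $\beta c[u]$ is an instance of $C$ for almost all $u\in T_A$.*

*Proof.* Let $c$ have $\lambda$ components. At a large critical scale, let $U$ be the set of $u$ for which $(c,u)$ is a small item. By lemma 1, $|U|=2^{\Theta((\log\ell)^2)}$. This exceeds every fixed power of $\ell$, and is $n^{o(1)}$.

Each of these items shares an anchor with at most $\lambda^2$ of them, itself included. By lemma 5, fewer than $\lambda^2J$ fail. Let $U'\subseteq U$ correspond to the others. By a union bound, some $v\in V_A$ fits $(c,u)$ for every $u\in U'$.

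Put $z=\beta c[v]$, so that $|z|=\ell^{O(1)}$. For $u\in U'$, the tuple $s_u=\beta c[u]$ is the normal form of $z$ under some $q_u\to p_u$ with $|q_u|\ge\sqrt\ell$. The $s_u$ are distinct, and each differs from $z$ in every component.

Each $q_u$ is a subtree of $z$. Hence $p_u$ is also a subtree of $z$ for at most $|z|^2$ members of $U'$. For any other member, (P2) shows that $z$ is an instance of a list of size at most $|s_u|$. Let $C$ be a smallest list having $z$ as an instance. Then $|C|=\ell^{o(1)}$, and lemma 6 applies to every $s_u$.

Suppose that its second alternative holds, with pattern $e$. If $p_u$ were not a subterm of $e$, then (P2) would give $C=C'\circ e$ for a smaller list $C'$, contrary to the choice of $C$. So $e$ and $p_u$ are both subterms of $C$. They determine $s_u$, so this happens for at most $|C|^2$ trees $u$. Consequently $\beta c[u]$ is an instance of $C$ for all but at most

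$$N=\lambda^2J+|C|^2$$

members of $U$.

It remains to remove the dependence on the scale. By lemma 1 there are $N+1$ trees $u$ of size $O(\log N)$ for which $(c,u)$ is an item. They lie in $U$, because $N=\ell^{o(1)}$. One of them gives an instance of $C$. Hence $|C|$ is bounded by a fixed polynomial in $\log(\lambda^2J+|C|^2)$, and therefore by a constant. So a single $C$ serves at infinitely many critical scales. Along these scales, $U$ increases to a cofinite subset of $T_A$, while the number of exceptions stays at most $N$. □

**Lemma 8.** *Let $c$ and $D$ be lists of one branching tectogrammar, with $c$ a list for $A$. If $c[u]$ is an instance of $D$ for almost all $u\in T_A$, then $c=D\circ e$ for some pattern $e$.*

*Proof.* First, the variable is the only term having almost all members of $T_A$ as instances. Any other such term would be $r(g_1,g_2,\dots)$, for a rule $r$ of rank at least two with result $A$. Infinitely many first arguments occur, so $g_1$ would contain the variable. The first argument of an instance would then determine the second. This is impossible, since every category has infinitely many trees.

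Now superimpose $c$ and $D$. They have a common instance, so they agree at every common node where neither has its variable. If $c$ has $x$ at a node of $D$, then $D$ has its variable there too, by the first paragraph. Thus $c$ results from $D$ by putting terms $e_1,\dots,e_h$ at the occurrences of its variable. For almost all $u$, the trees $e_i[u]$ coincide. By (P1) the $e_i$ are a single term $e$, which contains $x$ because $c$ does. □

### 3.3 From Patterns to Rules

We regard patterns and lists as maps on trees, and write $\doteq$ for equality on almost all arguments. All the maps below are injective and defined almost everywhere, so $\doteq$ is preserved by composition. An *almost bijection* is a bijection between cofinite subsets.

**Lemma 9.** *There are a bijection $A\mapsto A^*$ from the categories of $G$ to those of $H$, almost bijections $b_A:T_A\to T_{A^*}$, and bijections $c\mapsto c^*$ from patterns $A\to B$ to patterns $A^*\to B^*$, such that*

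$$b_B\,c\doteq c^*\,b_A .$$

*Moreover $S^*=S$, $b_S\doteq\beta$, $x^*=x$, and $(c\circ e)^*=c^*\circ e^*$.*

*Proof.* Let $A$ be a category of $G$, $A'$ a category of $H$, and $b:T_A\to T_{A'}$ an almost bijection. Call $(A,A',b)$ a *match* if, up to $\doteq$, the maps $\beta c$ for patterns $c:A\to S$ are exactly the maps $Cb$ for patterns $C:A'\to S$. On inverting $b$ and $\beta$, this notion is symmetric in $G$ and $H$.

*Every $A$ has a match.* Take a reduced list $c$ for $A$. By lemma 7, $\beta c\doteq Cb$ for a list $C$ and an injective map $b$. Choose $C$ as small as possible, so that it is reduced. Let $A'$ be the category of its variable.

Given any pattern $C_0:A'\to S$, apply lemma 7 to $\beta^{-1}$ and the list $(C,C_0)$. This gives

$$\beta^{-1}(C,C_0)\doteq(\hat c,c_0)\,b'$$

for some list $(\hat c,c_0)$ and some injective $b'$. Then $c\doteq\hat c\,b'b$. By lemma 8 and the reducedness of $c$, we get $\hat c=c$ and $b'b\doteq\mathrm{id}$. Next, $C\doteq\beta c\,b'\doteq C\,bb'$, so $bb'\doteq\mathrm{id}$. Thus $b$ is an almost bijection, and $C_0b\doteq\beta c_0$.

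We now have $\beta^{-1}C\doteq c\,b^{-1}$ with $C$ reduced. The same argument, with the grammars exchanged, shows that every $\beta c_0$ has the form $C_0b$. So $(A,A',b)$ is a match.

*The match is unique.* Let $(A,A'',b_2)$ be another. Then $Cb\doteq\beta c\doteq C_2b_2$ for some list $C_2$ for $A''$. Lemma 8 and the reducedness of $C$ give $C_2=C$. Hence $A''=A'$ and $b_2\doteq b$.

By symmetry, matches define a bijection of categories. Write them as $(A,A^*,b_A)$. For the pattern $x:S\to S$ we have $\beta\doteq Cb_S$ for some pattern $C$. Almost every sentence of $H$ is an instance of this $C$, so $C=x$ by lemma 8. Hence $S^*=S$ and $b_S\doteq\beta$.

Finally, let $c:A\to B$ be a pattern, and choose a pattern $f:B\to S$. There are patterns $C,\hat C$ with $\beta f\doteq Cb_B$ and $\beta fc\doteq\hat Cb_A$. Then $\hat C\doteq C\,b_B\,c\,b_A^{-1}$, so lemma 8 gives $\hat C=C\circ c^*$ for some pattern $c^*$. Cancelling $C$ yields $b_Bc\doteq c^*b_A$. By (P1), this equation determines $c^*$. Preservation of $x$ and of composition follows, and the symmetric construction gives the inverse of $c\mapsto c^*$. □

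The finitely many exceptions in lemma 9 may depend on $c$. A second use of lemma 5 removes them.

**Lemma 10.** *There are bijections $\varphi:T_A\to T_{A^*}$ such that $\varphi(c[u])=c^*[\varphi(u)]$ for all patterns $c$ and all trees $u$ of the appropriate category, and $\varphi\doteq\beta$ on sentences.*

*Proof.* Call an item $(c,u)$ *deviant* if $c^*$ includes two different frames, but $\beta c[u]$ is not an instance of $c^*$.

A deviant item fails at all large scales. Indeed, at such scales $\beta c[v]=c^*[b_A(v)]$ for every $v\in V_A$. If some $v$ fitted, lemma 6 would give a pattern $e\ne x$ occurring in both frames, which is impossible.

Any fixed item is small at large scales. By lemma 5, therefore, no $J$ deviant items have pairwise disjoint sets of anchors. Take a maximal family of deviant items with disjoint sets of anchors. Let $F$ consist of its anchors and the sentences outside the domain of $\beta$. Then $F$ is finite, and every deviant item has an anchor in $F$.

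Given $u\in T_A$, call a pattern $c:A\to S$ *safe for $u$* if $c[u]\notin F$. Almost all patterns are safe for $u$. So we can choose safe $c_1,c_2$ for which $c_1^*,c_2^*$ are different frames. The item $((c_1,c_2),u)$ is not deviant, so there is a unique tree $\varphi(u)$ with $\beta c_i[u]=c_i^*[\varphi(u)]$ for $i=1,2$. Adding a third safe pattern to the list shows that

$$\beta c[u]=c^*[\varphi(u)]\quad\text{for every } c \text{ safe for } u.$$

Taking $c=x$ gives $\varphi=\beta$ on the sentences outside $F$.

Let $e:A\to B$ be any pattern, and choose $c$ safe for $e[u]$. Then $c\circ e$ is safe for $u$, so

$$c^*[\varphi(e[u])]=\beta c[e[u]]=c^*[e^*[\varphi(u)]].$$

Hence $\varphi(e[u])=e^*[\varphi(u)]$.

The symmetric construction gives a map $\psi$ in the other direction. For fixed $u$ and almost all $c$, we have $c[u]=\beta^{-1}c^*[\varphi(u)]=c[\psi\varphi(u)]$. So $\psi\varphi=\mathrm{id}$, and likewise $\varphi\psi=\mathrm{id}$. □

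We can now prove the first main result.

**Theorem 11.** *If $G$ and $H$ are admissible grammars, then either $G\cong^*H$ or $\mathrm{err}_n(G,H)\to0$. If they are MCFGs, then either $G\cong H$ or $\mathrm{err}_n(G,H)\to0$.*

*Proof.* Suppose that the error does not tend to zero. We show that the map $\varphi$ of lemma 10 is induced by an isomorphism.

Let $\mathrm{occ}(u,t)$ be the number of occurrences of $u$ in $t$. Exactly $2^{\mathrm{occ}(u,t)}-1$ patterns $c$ satisfy $c[u]=t$. The map $c\mapsto c^*$ takes these bijectively to the patterns $C$ with $C[\varphi u]=\varphi t$. Therefore

$$\mathrm{occ}(\varphi u,\varphi t)=\mathrm{occ}(u,t).$$

Summing over $u$ shows that $\varphi$ preserves size.

The multiset of children of a tree is determined by its multiset of proper subtrees: take a largest member as a child, subtract that member's multiset of subtrees, and repeat. The map $\varphi$ respects this procedure. So for each rule $r$ and each tuple $\bar u$ of arguments, there are a rule $r'$ and a permutation $\pi$ with

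$$\varphi\,r(u_1,\dots,u_k)=r'(\varphi u_{\pi(1)},\dots,\varphi u_{\pi(k)}).$$

Say that $(r',\pi)$ *suits* $\bar u$. We claim that, for fixed $r$, one pair suits all tuples. There are finitely many pairs, so it is enough to find one suiting any given finite set of tuples.

Choose arguments $g_1,\dots,g_k$ which are larger than all trees in those tuples, and none of which is a subtree of another. Random choices from the sets of lemma 1 have these properties with positive probability when $h$ is large. Let $(r',\pi)$ suit $\bar g$.

Change $\bar g$ into a given tuple $\bar u$, one coordinate at a time. At step $i$ the current tree is $t=c[g_i]$, where

$$c=r(u_1,\dots,u_{i-1},x,g_{i+1},\dots,g_k).$$

The tree $g_i$ occurs once in $t$, so $\varphi g_i$ occurs once in $\varphi t$. Thus $c^*$ is the result of putting $x$ in that argument place of $\varphi t$. Since $\varphi(c[u_i])=c^*[\varphi u_i]$, the pair $(r',\pi)$ suits the next tuple too. This proves the claim.

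We have obtained a map $r\mapsto r'$ which respects types. It is surjective because $\varphi$ is. Every tree with root $r'$ is the image of a tree with root $r$, so the injectivity of $\varphi$ makes the map injective. Hence $\varphi$ is induced by an isomorphism. As $\varphi\doteq\beta$, we have $G\cong^*H$. For MCFGs, lemma 2 gives $G\cong H$. □

## 4 Learning from True Sentences

A learner *succeeds* on $(G,M)$ if, on every text for $K(G,M)$, it converges to an MCFG $H$ and a model $M'$ such that

$$H\cong G\qquad\text{and}\qquad K(H,M')=K(G,M).$$

Its *success rate* for $G$ at size $d$ is the fraction of models of size $d$ on which it succeeds.

**Theorem 12.** *For every $\delta>0$ there is a computable learner whose success rate, for every unambiguous branching MCFG $G$, is at least $1-\delta$ at all sizes $d\ge d_0(G,\delta)$.*

*Proof.* We may take $\delta$ rational. Let $G_0,G_1,\dots$ effectively enumerate the branching MCFGs over $\Sigma$, ambiguous or not. Pairing categories with values gives an MCFG for $K(G_i,M)$. So these languages are uniformly decidable, and $\mathrm{err}_n(G_i,G_j)$ and a test attaining it can be computed.

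We first describe a procedure which can ask about membership in $K$ and about unambiguity. Let the target be $G=G_g$, with a uniform model of size $d$. In this proof, $o(1)$ refers to $d\to\infty$.

*Finding the scale.* For a candidate $G_i$ and a scale $n$, take a smallest sentence $t_0$, the first $m=\ell^2$ frames for $S$, and the set $V'$ of the first $\lceil n^{-0.1}|V_S|\rceil\le5n^{1.1}$ members of $V_S$. Say that $G_i$ *signals* at $n$ if all of the following hold.

- The $m(|V'|+1)$ yields of the trees $f_j[t_0]$ and $f_j[t]$, for $t\in V'$, are distinct and have length at most $2^{\sqrt\ell}$.
- At least $m/3$ of the yields of the $f_j[t_0]$ are in $K$.
- Some $t\in V'$ has $\mathrm{agr}(t_0,t)=m$, with $\mathrm{agr}$ defined for $G_i$ as in lemma 5.

Put $n_h=\lceil2^{1.01^h}\rceil$. Let $h_*$ be the least $h\ge h_0$ such that some $G_i$ with $i\le h$ signals at $n_h$. The constant $h_0$ is chosen below.

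The first $n_h\ge d$ is at most $2d^{1.01}$. At this scale $G$ itself signals with probability $1-o(1)$. The first condition follows from unambiguity, the second from lemma 3 and the independence of $P$, and the third from lemma 4.

Now consider any candidate at a scale $n\le d^{0.9}$, and suppose that the first condition holds. Fix $t\in V'$, and consider the $2m$ strings belonging to $t_0$ and $t$. Those in $L(G)$ have $G$-trees of size $d^{o(1)}$. By lemma 3, these trees are pairwise inequivalent except with probability $d^{-1+o(1)}$. When they are, the $2m$ strings lie in $K$ independently, each with probability $0$ or $1/2$. The second condition and $\mathrm{agr}(t_0,t)=m$ then hold together with probability at most $2^{-m/3}$. Hence

$$\Pr[n_{h_*}\le d^{0.9}]\ \le\ \sum_{h\ge h_0}5(h+1)\,n_h^{1.1}\,2^{-(\log n_h)^2/3}\ +\ d^{-0.01+o(1)}.$$

The series converges and does not depend on $G$. Choose $h_0$ so that it is at most $\delta/3$.

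Except with probability $\delta/3+o(1)$, we thus have $d^{0.9}<n_{h_*}\le2d^{1.01}$. Since $1.01/0.9<1.01^{12}<1.13$, at most twelve indices satisfy these inequalities for large $d$. For each of them, the scale $n=n_{h_*+12}$ satisfies $n^{3/4}\le d\le n$. The procedure adopts this scale.

*Finding the grammar.* Eliminate $G_i$ if, for some $j\le n$, we have $\mathrm{err}_n(G_i,G_j)\le\delta2^{-j}/72$ and $K$ fails the computed optimal test for $(G_i,G_j)$. Let $H$ be the first unambiguous $G_i$, with $i\le n$, which is not eliminated.

At each of the twelve possible scales, $G$ is eliminated with probability at most $\delta/36$. The total is at most $\delta/3$. There are finitely many unambiguous $G_i\not\cong G$ with $i<g$. By theorem 11, with probability $1-o(1)$ each of them is eliminated, using $j=g$, at all twelve scales. So $H\cong G$, except with probability $2\delta/3+o(1)$. For large $d$ this is below $\delta$.

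*Learning from a text.* After $s$ inputs, the learner runs this procedure with the strings seen so far in place of $K$. It searches only through $h\le s$. It treats a candidate as unambiguous unless two of its sentences of size at most $s$ have the same yield. If any search fails, it returns a default hypothesis.

A successful run of the ideal procedure asks about finitely many strings and finitely many grammars. On any text, the learner's answers to these questions are eventually correct. So its $n$ and $H$ converge to those found above.

Since $H\cong G$ and $d\le n$, one of the finitely many models of $H$ of size at most $n$ generates $K$. Among those whose languages contain the data, the learner chooses the first whose language, restricted to strings of length at most $s$, is minimal under inclusion. Eventually the remaining languages are exactly those containing $K$, and the restrictions reflect all inclusions among them correctly. The choice therefore converges to a model $M'$ with $K(H,M')=K$. □

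We recall the locking sequence lemma (Blum and Blum 1975). If a learner converges on every text for $K$, then there is a finite sequence from $K$ after which no further data from $K$ change its hypothesis.

**Theorem 13.** *Let $|\Sigma|\ge4$. For every learner, computable or not, there are context-free grammars of the following kinds:*

1. *an unambiguous branching grammar for which its success rate does not tend to $1$;*
2. *a branching grammar for which the lower limit of its success rate is at most $1/3$;*
3. *an unambiguous grammar for which the lower limit of its success rate is at most $1/2$.*

*Proof.* (1) Let $G$ be $S\to a\mid bSSS$, and suppose that the success rate for $G$ tends to $1$. With high probability $|P|\ge d/3$, and by lemma 4 every value is denoted by a sentence. Given two distinct values for the first argument of the ternary rule, each of the $d^2$ choices of the other arguments sends both to one true value with probability at least $1/(3d)$. These events are independent. So with high probability such a choice exists for every two values.

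Fix a model with these properties on which the learner succeeds, and let $K$ be its language. Merging values repeatedly gives a linear pattern $f$ such that $f[t]$ is true for every sentence $t$. Write $y_G(f[t])=\alpha\,y_G(t)\,\gamma$. Let $T\ne\emptyset$ be the set of strings in a locking sequence for $K$. By substituting a large linear pattern into $f$, we can make $\alpha\gamma$ longer than every member of $T$.

Let $G'$ have the rules $S\to w$ for $w\in T$, and $S\to\alpha\,bSSa\,\gamma$. It is branching and unambiguous, and $L(G')\subseteq K$. It has a rule of rank two, so $G'\not\cong G$. In a fraction of its models tending to $2^{-|T|}$, all of $T$ is true. In those models, the learner fails on any text beginning with the locking sequence.

(2) For $j=2,3$, take the grammar with the rule $S\to SS$ and $j$ different rules $S\to a$. Put $n=d$. For $2\ell\le N\le4\ell$, the proof of lemma 4 applies with $W_1$ and $W_2$ consisting of trees for $a^{\lfloor N/2\rfloor}$ and $a^{\lceil N/2\rceil}$. So with high probability each of these strings $a^N$ has trees of every value. In particular the binary operation is onto, and halving extends the conclusion to all $N\ge2\ell$.

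For each $N<2\ell$, choose $\min(2^N,\ell^2)$ trees for $a^N$. With high probability they are pairwise inequivalent. Hence

$$\Pr[K\ne a^+]\le\sum_{N\ge1}2^{-2^N}+o(1),$$

which is below $1/3$ for large $d$. The two grammars are not isomorphic, so for at least one of them the learner fails whenever $K=a^+$.

(3) Compare $S\to a\mid bSS\mid cS\mid eS$ with the grammar $S\to a\mid bSS\mid BS$, $B\to c\mid e$. In the second grammar, the two trees of category $B$ have different values with probability $1-1/d$. They then select two independent uniform unary operations. So the two distributions on languages have total variation distance at most $1/d$. The grammars are not isomorphic, so their success rates sum to at most $1+1/d$. □

## Conclusion

Case et al. (2014) proposed that the right structure is whatever accounts for the observable facts. For admissible grammars with typical finite semantics, theorem 11 shows that a single kind of fact already fixes the structure, up to finitely many sentences. For MCFGs there are no exceptions, and theorem 12 shows that the structure can be learned from positive data. The only coordination required between sound and meaning is that both be computed from the same derivation.

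The results are qualitative. We have no bound on $d_0(G,\delta)$, and the learner uses exhaustive search. Uniform models are also an idealization, since actual meanings obey logical laws. Three questions remain open: whether models of size polynomial in the grammar suffice, whether the grammar can be found efficiently, and how much ambiguity and semantic regularity are compatible with rigidity.
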